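# Class Prior Shift Can Make Complementary Labels Learning with Augmented Classes Quadratic in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Complementary Labels Learning with Augmented Classes (CLLAC), a learner receives complementary labels for $K$ known classes, together with unlabeled test data that also contain unseen classes. The existing guarantee requires the known classes to keep their relative frequencies. We determine the price of removing this requirement. We assume uniform complementary labels, and class weights that are known, bounded above and below, and on average bounded away from one. For every such weight vector, we find the minimax excess 0-1 risk up to constants, in the worst case over hypothesis classes of graph dimension $d$. With enough unlabeled data, small excess risk $\epsilon$ needs $\Theta(Kd\log K/\epsilon^2)$ complementary labels without shift. It needs $\Theta(K^2d/\epsilon^2)$ when half of the classes are reweighted by a fixed factor. The quadratic term vanishes if the shift, the augmented class or the weak labeling is removed. For this shift, between the two sample sizes, the best multiplicative approximation by a randomized classifier tends to exactly $4\kappa/(3\kappa+1)$, where $\kappa$ is the ratio of the two weights. Finally, about $\sqrt K$ plausible labels per instance already force the quadratic cost.

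**Keywords:** Complementary Labels, Augmented Classes, Class Prior Shift, Minimax Lower Bound

## 1. Introduction

A complementary label names a class to which an instance does not belong. Ishida et al. [2, 3] showed that such labels give unbiased estimates of the classification risk, and Feng et al. [4] allowed several of them per instance. Li et al. [1] introduced CLLAC, in which unseen classes appear at test time. They estimated the test risk with the help of unlabeled data, and bounded the estimation error by $K$ times the usual complexity terms.

Their analysis assumes that the known classes have the same relative frequencies in training and testing. An environment that produces new classes is likely to change those frequencies too, and Li et al. report encouraging experiments on class probability shift. With ordinary labels, the remedy is known. Zhang et al. [5] and Shu et al. [6] reweight each known class in the risk estimator, and Garg et al. [7] and Liu et al. [8] study how to identify and estimate the test priors. Hu et al. [9] prove an upper bound for partial labels with augmented classes, again without shift. We know of no published lower bound for CLLAC, and of no analysis of it under shift.

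In this paper, we show that the remedy is much more expensive with complementary labels, whatever algorithm is used. To evaluate the prediction "class $j$", a learner needs the probability of one label, which a complementary label estimates with variance of order $K$. To evaluate the prediction "augmented", it needs the total test mass of all known classes. Without shift, this total does not depend on the labels. With shift, it is a weighted sum of $K$ noisy probabilities, and the variance can be of order $K^2$.

For known and bounded weights, we prove that this cost is unavoidable and compute it for every shift (Theorem 3). The optimal rate is attained by an estimator that is deliberately biased. We then examine two ways around the lower bound: accepting a multiplicative approximation (Theorem 4), and assuming few plausible labels per instance (Theorem 5). For both we give upper and lower bounds.

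Several tools are borrowed. The bias–variance balance follows the theory of linear functionals of Donoho and Liu [10]. The lower bounds use the methods of Assouad and Fano and the $\chi^2$ method for mixtures [11]. The transition at $\sqrt K$ parallels the one found by Collier et al. [12] for sparse Gaussian vectors. Our approximation algorithm applies a pointwise nonlinear map to a mixture of hypotheses, a device that Blanc [13] used for learning under adversarial noise.

## 2. Preliminaries

This section fixes the annotation model and the shift model.

### 2.1 Complementary Labels Learning

Let $(X,Y)\sim P$ on $\mathcal X\times[K]$, and fix an integer $1\le s\le K/2$. Given $(X,Y)$, the annotator reveals a uniformly random $s$-element subset $\bar Y$ of $[K]\setminus\{Y\}$. The model of [1] has $s=1$, and larger $s$ is the extension proposed there as future work. The standard unbiased substitute for $\mathbf 1\{Y=j\}$ [3, 4] is

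$$\xi_j=1-\frac{K-1}{s}\mathbf 1\{j\in\bar Y\},\qquad \mathbb E[\xi_j\mid X,Y]=\mathbf 1\{Y=j\}.$$

Let $\pi$ be the uniform law on $s$-element subsets of $[K]$. If $Y$ has probability vector $p$, then $\bar Y$ has law

$$(Wp)(B)=\pi(B)\,\frac{K}{K-s}\sum_{j\notin B}p_j .$$

The linear map $W$ sends the uniform vector $\bar e$ to $\pi$. We write $\mathbf e_j$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm.

### 2.2 Learning with Augmented Classes

All augmented classes share the label $0$. The test distribution $T$ on $\mathcal X\times\{0,\dots,K\}$ satisfies

$$T(A\times\{j\})=w_j\,P(A\times\{j\})\qquad(A\subseteq\mathcal X,\ j\in[K]),\tag{1}$$

and its part with label $0$ is arbitrary. Thus $w_j$ is the ratio of the test prior to the training prior of class $j$. This is the generalized class shift condition of [5]. The model of [1] is the case in which every $w_j$ equals the mixture proportion $\theta$. We write $Q$ for the feature marginal of $T$.

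## 3. Methodology

We state the learning problem, construct the estimator, and then give the upper and lower bounds. All proofs are in the Appendix.

### 3.1 Problem Formalization

The learner knows $w$. It receives $n$ independent copies of $(X,\bar Y)$ and, independently, $m$ points from $Q$. It may output any classifier, including a randomized one. The risk is $R(h)=T(h(X)\ne Y)$, and the benchmark is $R^*=\inf_{h\in\mathcal H}R(h)$. The minimax excess risk is

$$\mathfrak M(\mathcal H)=\inf_{\hat h}\ \sup_{(P,T)\text{ satisfying }(1)}\big(\mathbb E R(\hat h)-R^*\big).$$

The *graph dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,h(x)):x\in\mathcal X\}$. We consider classes of graph dimension at most $d$, where $d\ge2$, under the usual measurability conventions. The lower bounds use the class $\mathcal H_d$, whose domain consists of $x_0,\dots,x_K$ and $d$ further points. Its members label each $x_j$ by $j$ and label the further points arbitrarily. Its graph dimension is $d$.

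We order the classes by weight and assume throughout that, for a fixed $\beta\in(0,1/2]$,

$$1/\beta\ge w_1\ge\dots\ge w_K\ge\beta,\qquad \frac1K\sum_jw_j\le1-\beta .\tag{2}$$

The second condition leaves room for the augmented class. The positive constants $c$ and $C$, and those hidden in $\asymp$, depend only on $\beta$.

Put $\delta_j=w_j-w_{K+1-j}$ for $j\le K/2$, and $\delta_j=0$ for larger $j$. For an integer $r\ge1$, define

$$\rho=\frac{sn}{Kd},\qquad V_r=\sum_{j\le r}\delta_j^2,\qquad \varepsilon_r=\sqrt{\frac{\log K+V_r}{\rho}}+\sqrt{\frac dm}.$$

As we shall see, $\rho$ is roughly the number of classes whose shift the learner can afford to correct.

### 3.2 Thresholded Risk Estimator

**Rewriting the risk.** Let $N_h=\{x:h(x)=0\}$. For $\omega\in\mathbb R^K$, let

$$G_\omega(h,A)=\mathbb E_P\big[\omega_Y\mathbf 1\{Y=h(X)\}\mathbf 1_A(X)\big].$$

By (1),

$$R(h)=Q(N_h^c)-G_w(h,\mathcal X)+\mathbb E_P\big[w_Y\mathbf 1_{N_h}(X)\big].\tag{3}$$

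The last term is the difficult one. The next lemma bounds the variance of its unbiased estimate, and the information that a complementary label carries.

**Lemma 1.** (a) Let $\omega\in\mathbb R^K$ have mean entry $\bar\omega$. For every real $a$,

$$\mathbb E\Big[\Big(\sum_j\omega_j\xi_j\Big)^2\,\Big|\,X,Y\Big]\le2\bar\omega^2+\frac{2K}{s}\|\omega-a\mathbf 1\|^2 .$$

(b) If the entries of $z$ and of $z'$ each sum to zero, then

$$\sum_B\frac{(Wz)(B)\,(Wz')(B)}{\pi(B)}=c_s\langle z,z'\rangle,\qquad c_s=\frac{Ks}{(K-s)(K-1)}\le\frac{4s}{K}.$$

**Thresholding the weights.** In the last term of (3), we correct only the most extreme weights. If $r\le K/2$, set $a=w_{K+1-r}$ and $b=w_r$. Otherwise set $a=b=w_{\lceil K/2\rceil}$. Define

$$v_j=\min\{\max\{w_j,a\},b\}-a,\qquad u=w-v,\qquad\gamma=1-a/b .$$

Then

$$0\le v_j\le\delta_r,\qquad v_j\le\gamma w_j,\qquad\|u-a\mathbf 1\|^2\le V_r .\tag{4}$$

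The first two claims follow by considering $w_j$ below, inside and above $[a,b]$. For the third, $|u_j-a|$ is the distance from $w_j$ to $[a,b]$. For $j\le\min\{r,K/2\}$, the indices $j$ and $K+1-j$ together contribute at most $\delta_j^2$, and all other indices contribute zero.

Let $U(A)=\mathbb E_P[u_Y\mathbf 1_A(X)]$. A hat denotes the sample average in which each $\mathbf 1\{Y=j\}$ is replaced by $\xi_j$. Our estimator is

$$\widehat R_r(h)=\widehat Q(N_h^c)-\widehat G_w(h,\mathcal X)+\widehat U(N_h).$$

It is unbiased when $r>K/2$. For constant $w$ and $s=1$, it is the estimator given by Lemma 1 of [1] with the 0-1 loss.

**Lemma 2.** Let $\mathcal H$ have graph dimension at most $d$, and let $\mathcal A=\{\mathcal X\}\cup\{N_h:h\in\mathcal H\}$. Let $\Delta$ be the supremum of

$$|\widehat Q-Q|(N_h^c\cap A),\qquad|\widehat U-U|(N_h),\qquad|\widehat G_\omega-G_\omega|(h,A)$$

over $h\in\mathcal H$, $A\in\mathcal A$ and $\omega\in\{w,v\}$, where each expression is the absolute error at the stated argument. If $\rho\ge\log K$, then $\mathbb E\Delta\le C\varepsilon_r$.

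### 3.3 Theoretical Analysis

**Minimax rate.** The first theorem gives the price of every shift that satisfies (2).

**Theorem 3.** Let $r=\lceil\rho\rceil$. For every $\mathcal H$ of graph dimension at most $d$, a minimizer of $\widehat R_r$ over $\mathcal H$ has expected excess risk at most $C\varepsilon_r$. Moreover,

$$\mathfrak M(\mathcal H_d)\asymp\min\Bigg\{1,\ \sqrt{\frac{Kd}{sn}\Big(\log K+\sum_{j\le r}\delta_j^2\Big)}+\sqrt{\frac dm}\Bigg\}.$$

The lower bound $c\sqrt{V_r/r}$ holds even if the learner is told $Q$ and all training and test class priors.

Without shift, the rate is $\sqrt{Kd\log K/(sn)}+\sqrt{d/m}$. Theorem 5 of [1], which concerns a surrogate risk, has the factor $K$ on both samples. For the 0-1 risk, the correct factors at $s=1$ are $\sqrt{K\log K}$ and $1$. Under shift the first factor can rise to $K$, and additional unlabeled test data cannot reduce it.

**Multiplicative approximation.** A learner with too few labels for small excess risk may still come within a factor of $R^*$. For $1\le r\le K/2$, let

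$$\kappa_r=\frac{w_r}{w_{K+1-r}},\qquad\alpha_r=\frac{4\kappa_r}{3\kappa_r+1}.$$

**Theorem 4.** Let $1\le r\le K/2$ be an integer.

(a) For every $\mathcal H$ of graph dimension at most $d$, some learner outputs a randomized classifier with
$$\mathbb ER(\hat h)\le\alpha_rR^*+C\varepsilon_r .$$

(b) For $\mathcal H_d$ and every learner, there is an instance with $R^*\ge c$ and
$$\mathbb ER(\hat h)\ge\Big(\alpha_r-C\sqrt{(1+\rho)/r}\Big)R^* .$$

Since $V_r\le r/\beta^2$, the factor $\alpha_r$ is attainable when $\rho\gg r+\log K$ and $m\gg d$. It cannot be beaten when $1+\rho\ll r$. The order statistics of the weights therefore govern the trade-off between sample size and approximation.

**Bounded ambiguity.** One may suspect that the lower bound needs labels spread over all $K$ classes. Say that $P$ has *ambiguity at most $L$* if there are $h_1,\dots,h_L\in\mathcal H$ with $Y\in\{h_1(X),\dots,h_L(X)\}$ almost surely. The learner knows $L$ but not these hypotheses.

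A *two-level shift* has $K$ even, $w_j=b$ for $j\le K/2$, and $w_j=a<b$ otherwise.

**Theorem 5.** Let $2\le L\le K/2$, and consider only instances of ambiguity at most $L$.

(a) For every $w$ satisfying (2) and every $\mathcal H$ of graph dimension at most $d$, some learner has expected excess risk at most $C\big(L\sqrt{\log K/\rho}+\sqrt{d/m}\big)$.

(b) For a two-level shift and the class $\mathcal H_d$, every learner has worst-case expected excess risk at least $c(b-a)$ whenever
$$\rho\le L^2\log\Big(1+\frac{K}{20L^2}\Big).$$

The threshold in (b) is at least $\min\{L^2,K\}/21$. Fix $a$, $b$ and a small enough constant accuracy, and let $m$ be large. Theorems 3 and 5 show that the required $n$ is $(Kd/s)\min\{L^2,K\}$, up to a factor $O(\log K)$. For $L\ge\sqrt K$ the bounds match up to constants, and the full quadratic price is paid.

## 4. Examples

We apply the theorems to three questions: (Q1) what the learning curve looks like; (Q2) whether the barrier occurs for a standard model; (Q3) which parts of the setting cause it.

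### 4.1 The Learning Curve for a Two-Level Shift

For a two-level shift, $V_r=(b-a)^2\min\{r,K/2\}$. Let $\epsilon\le c(b-a)$ and $m\ge Cd/\epsilon^2$. By Theorem 3, the worst-case number of annotated examples needed for excess risk $\epsilon$ is

$$n\asymp\frac{Kd}{s\epsilon^2}\Big(\log K+K(b-a)^2\Big).$$

The shift dominates as soon as $b-a$ exceeds $\sqrt{\log K/K}$.

Now fix $a<b$ and $s=1$, and let $K\to\infty$ with $d/m\to0$. Apply Theorem 4(a) with $r=1$ and Theorem 4(b) with $r=K/2$. Throughout the range

$$Kd\log K\ll n\ll K^2d,$$

the smallest $\alpha$ for which $\mathbb ER(\hat h)\le\alpha R^*+o(1)$ can be guaranteed is exactly $4b/(3b+a)$. For weights $1/4$ and $3/4$, the best guarantee thus stays 20% above $R^*$ over this whole range. It falls to $R^*+o(1)$ once $n\gg K^2d$.

### 4.2 Linear Classifiers

**Corollary 6.** Let $\mathcal H$ consist of the argmax rules of $K+1$ affine scores on $\mathbb R^{d_0}$, with $d_0\ge3$ and ties broken in a fixed order. Let $s=1$ and $m\ge n$. For a two-level shift,

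$$c(b-a)\min\Big\{1,\sqrt{K^3d_0/n}\Big\}\le\mathfrak M(\mathcal H)\le C\sqrt{K^3d_0\log K/n}.$$

Without shift, $\mathfrak M(\mathcal H)\le CK\log K\sqrt{d_0/n}$.

So under shift, no algorithm for this model has a 0-1 guarantee of order $K\sqrt{d_0/n}$, even up to logarithms.

### 4.3 Removing One Ingredient

**Proposition 7.** Let $\mathcal H$ have graph dimension at most $d$. Expected excess risk $C\big(\sqrt{\log K/\rho}+\sqrt{d/m}\big)$ is attainable in each of the following cases.

(a) The weights are constant.

(b) There is no augmented class.

(c) The augmented part of $T$ is $\theta_0P_{ac}$, and the unlabeled sample is drawn *before* the shift, from $Q^0=\theta P_X+(1-\theta)P_{ac}$. Here $\theta_0$ and $\theta\le1-\beta$ are known.

With ordinary labels in place of complementary ones, $C(\sqrt{d/n}+\sqrt{d/m})$ is attainable under any shift satisfying (2).

The shift experiment of [1] draws its unlabeled data before the shift, as in case (c), so it does not meet our lower bound. Comparing (c) with Theorem 3 also shows that finitely many outdated unlabeled points can be worth more than exact knowledge of the current marginal $Q$.

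## 5. Conclusion

We determined the worst-case minimax rate of CLLAC under every known class prior shift satisfying (2). Complementary labels, augmented classes and shift together can cost a factor $K^2$ in sample size, while any two of them cost at most $K\log K$. We also located the approximation factor and the level of ambiguity at which the quadratic cost appears.

The results are statistical, and we make no claim of computational efficiency. The lower bounds remain valid when $w$ must be estimated. We leave the exact rate in that case open.

## Appendix A. Proof of Lemma 1

Write $z(B)=\sum_{j\in B}z_j$. Under $\pi$, an index lies in $B$ with probability $s/K$, and two distinct indices do so with probability $s(s-1)/(K(K-1))$. For zero-sum vectors this gives

$$\mathbb E_\pi[z(B)z'(B)]=\frac{s(K-s)}{K(K-1)}\langle z,z'\rangle .\tag{5}$$

Since $(Wz)(B)=-\pi(B)\frac K{K-s}z(B)$, part (b) follows.

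For (a), put $z=\omega-\bar\omega\mathbf 1$. Since $\sum_j\xi_j=1$, we have $\sum_j\omega_j\xi_j=\bar\omega-\frac{K-1}sz(\bar Y)$. The conditional law of $\bar Y$ is at most $\frac K{K-s}\pi$. By (5), the second term has conditional second moment at most $\frac{K-1}s\|z\|^2$. Finally, $\|z\|\le\|\omega-a\mathbf 1\|$. $\square$

## Appendix B. Proof of Lemma 2

We use two published results, in which $C_0$ is a universal constant.

**Theorem 8** (Haussler [14]). Let a family of sets have VC dimension at most $d$. For every probability measure $\nu$ and $0<\epsilon\le1$, at most $(C_0/\epsilon)^d$ of its members form an $\epsilon$-cover in the distance $\nu(A\triangle A')$.

**Theorem 9** ([15, Theorem 2.14.1] and [16, Corollary 5.1]). Let $\mathcal F$ have envelope $F$. Suppose that, for all finitely supported $\nu$ and $0<\epsilon\le1$, its $L_2(\nu)$ covering number at radius $\epsilon\|F\|_{L_2(\nu)}$ is at most $(A_0/\epsilon)^k$, where $A_0\ge e$ and $k\ge1$. Let $Z$ be the supremum over $\mathcal F$ of the absolute difference between the mean of $n$ independent observations and its expectation.

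(i) We have $\mathbb EZ\le C_0\|F\|_{L_2}\sqrt{k\log A_0/n}$.

(ii) If $F$ is constant and $\sup_f\mathbb Ef^2\le\varsigma^2\le F^2$, then $\mathbb EZ\le C_0\big(\varsigma\sqrt{k\Lambda/n}+Fk\Lambda/n\big)$, where $\Lambda=\log(A_0F/\varsigma)$.

*Proof of Lemma 2.* The sets $N_h$ have VC dimension at most $d$. By Theorem 8, the indicators of $N_h^c\cap A$ have $L_2$ covering numbers at most $(C/\epsilon)^{4d}$. Theorem 9(i) bounds the expected $Q$ error by $C\sqrt{d/m}$.

The summands of $\widehat U(N_h)$ are $\mathbf 1_{N_h}\sum_ju_j\xi_j$, with envelope $F=|\sum_ju_j\xi_j|$. Theorem 8, applied to the measure proportional to $F^2d\nu$, gives covering numbers $(C/\epsilon)^{2d}$. Lemma 1 and (4) give $\mathbb EF^2\le2\beta^{-2}+2KV_r/s$. Hence the expected $U$ error is at most $C\sqrt{(1+V_r)/\rho}$.

For the $G$ error we prove more, for later use. Let $L\le K$ and $\mathbf h=(h_1,\dots,h_L)\in\mathcal H^L$. Put $S_{\mathbf h}(x)=\{h_1(x),\dots,h_L(x)\}\setminus\{0\}$ and

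$$G_\omega(\mathbf h,A)=\mathbb E_P\big[\omega_Y\mathbf 1\{Y\in S_{\mathbf h}(X)\}\mathbf 1_A(X)\big].$$

We claim that, for fixed $\omega\in[0,1/\beta]^K$ and $\rho\ge L^2\log K$,

$$\mathbb E\sup_{\mathbf h\in\mathcal H^L,\,A\in\mathcal A}|\widehat G_\omega-G_\omega|(\mathbf h,A)\le CL\sqrt{\log K/\rho}.\tag{6}$$

The summands are $\mathbf 1_A(x)\sum_{j\in S_{\mathbf h}(x)}\omega_j\xi_j$. They are bounded by $F=2LK/(\beta s)$. By Lemma 1 with $a=0$, their second moments are at most $\varsigma^2=4LK/(\beta^2s)$. Thus $1\le F/\varsigma\le K$.

Give the labels the uniform measure. Then $\nu(h\ne h')$ equals $(K+1)/2$ times the product measure of the symmetric difference of the two graphs. By Theorem 8, $\mathcal H$ has $\epsilon$-covers of size $(CK/\epsilon)^d$ in the distance $\nu(h\ne h')$.

Each summand is defined by at most $L+1$ hypotheses. Approximating each of them within $\epsilon^2/(4L+4)$ approximates the summand within $\epsilon F$ in $L_2$. The covering numbers are therefore at most $(CK/\epsilon)^{4Ld}$. Theorem 9(ii) gives the bound $C(L\sqrt{\log K/\rho}+L^2\log K/\rho)$, which proves (6). Taking $L=1$ completes the proof. $\square$

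## Appendix C. Proof of Theorem 3

**Upper bound.** If $\rho<\log K$, then $\varepsilon_r>1$ and there is nothing to prove. Otherwise, (3) and (4) give, for every fixed $h$,

$$0\le R(h)-\mathbb E\widehat R_r(h)\le\delta_r .$$

Also $|\widehat R_r(h)-\mathbb E\widehat R_r(h)|\le3\Delta$ for all $h$. A minimizer therefore has excess risk at most $\delta_r+6\Delta$. The $\delta_j$ are nonincreasing and $r\ge\rho$, so $\delta_r\le\sqrt{V_r/r}\le\varepsilon_r$. Lemma 2 finishes the argument.

**A common construction.** Say that $\mathcal H$ *contains a $D$-cube* if there are distinct points $x_0,\dots,x_K$ and $x_{i,\pm}$ $(i\le D)$, and known labels $k_i\le K/2$, such that for each $\sigma\in\{\pm\}^D$ some $h_\sigma\in\mathcal H$ satisfies

$$h_\sigma(x_j)=j,\qquad h_\sigma(x_{i,\sigma_i})=k_i,\qquad h_\sigma(x_{i,-\sigma_i})=0 .$$

We call the $x_{i,\pm}$ the *hard points*. The class $\mathcal H_d$ contains a cube with $D=\lfloor d/2\rfloor\ge d/3$ and all $k_i=1$.

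Put $\lambda=\beta^2/(12D)$. If $D\ge d/3$, then

$$\lambda\le\beta^2/(4d),\qquad n\lambda c_s\le\beta^2\rho\le\rho/4 .\tag{7}$$

We specify instances only on the hard points. Each will receive training mass at most $6\lambda/\beta^2$ and test mass at most $6\lambda/\beta$, so the totals are at most $1$ and $\beta$. The remaining training mass is spread evenly over the pairs $(x_j,j)$, $j\in[K]$. By (2), it produces test mass at most $1-\beta$. The remaining test mass is placed on $(x_0,0)$. This gives a valid instance of (1).

Let $(p^+,p^-)$ be a pair of probability vectors on $[K]$, possibly random, with the following properties.

- The numbers $\mu^\pm=\langle w,p^\pm\rangle$ are deterministic, and $\zeta=\mu^+-\mu^-\ge0$.
- For $k\le K/2$, the entry $p_k^-$ is deterministic and $p_k^+\ge p_k^-$.
- There is a deterministic $M\le w_1$ with $w_jp_j^\pm\le M$ for all $j$.

Let $(\tilde p^+,\tilde p^-)$ be an independent copy, and define

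$$J=\max\Big\{0,\sum_\pm\langle p^\pm-\bar e,\tilde p^\pm-\bar e\rangle\Big\},\qquad\tau=\sqrt{\mathbb Ee^{\rho J/4}-1}.$$

**Lemma 10.** Suppose that $\mathcal H$ contains a $D$-cube with $D\ge d/3$. No bound on its dimension is needed. For every learner, even one that knows $Q$, there is an instance with

$$\mathbb ER(\hat h)-R^*\ge\frac{\beta^2}{24}\zeta(1-\tau),\qquad\frac{\beta^3}{12}\le R^*\le\frac{\beta^2}{24}\big(3\mu^++\mu^-+4M\big).$$

If $p^\pm$ are deterministic, the learner may also know all class priors.

*Proof.* Draw $\sigma$ uniformly, and draw an independent copy of $(p^+,p^-)$ for each $i$. Write $k=k_i$ and

$$\eta=M+\zeta/2-w_kp_k^-\in[0,3w_1/2].$$

Assign masses, in units of $\lambda$, as follows.

| Point | Training masses of the known labels | Test mass of label $0$ |
|---|---|---|
| $x_{i,\sigma_i}$ | $p^++(\eta/w_k)\mathbf e_k$ | $M$ |
| $x_{i,-\sigma_i}$ | $p^-+(\eta/w_k)\mathbf e_k$ | $M+\zeta$ |

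Both points have training mass $1+\eta/w_k\le6/\beta^2$ and test mass $\mu^++\eta+M\le6/\beta$. So the instance is valid, and $Q$ does not depend on the random choices. For deterministic $p^\pm$, changing $\sigma_i$ only exchanges two points, so the class priors are fixed as well.

At $x_{i,\sigma_i}$, label $k$ has test mass at least $M+\zeta/2$, and every other label has at most $M$. At $x_{i,-\sigma_i}$, label $0$ has test mass $M+\zeta$, and every other label has at most $M+\zeta/2$. Hence $h_\sigma$ is a Bayes classifier, and disagreeing with it at a hard point costs at least $\lambda\zeta/2$.

The loss of $h_\sigma$ is at most $\lambda(\mu^++M)$ at the first point. At the second it equals $\lambda(\mu^-+\eta)$, which lies between $\lambda\beta$ and $\lambda(\mu^-+M+\zeta/2)$. Summing over $i$ gives both bounds on $R^*$.

Next we bound the information about $\sigma_i$. Condition on the signs and vectors of all other pairs. The unlabeled sample is uninformative, because $Q$ is fixed. For each training example, reveal whether it came from the component $p^\pm$ or the component $\mathbf e_k$. This can only help the learner.

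Let $P_0$ be the law of one such observation when both vectors of pair $i$ are replaced by $\bar e$. It does not depend on $\sigma_i$. Let $P^{(n)}$ be the law of the sample for either fixed value of $\sigma_i$, averaged over the vectors of pair $i$. By Lemma 1(b) and (7),

$$1+\chi^2\big(P^{(n)}\,\big\|\,P_0^{\otimes n}\big)=\mathbb E\Big(1+\lambda c_s\sum_\pm\langle p^\pm-\bar e,\tilde p^\pm-\bar e\rangle\Big)^n\le\mathbb Ee^{\rho J/4}.$$

Here the base of the power is nonnegative, since it is an inner product of likelihood ratios.

Total variation is at most $\frac12\sqrt{\chi^2}$. By the triangle inequality, the sample laws for the two values of $\sigma_i$ are within $\tau$ in total variation. At each hard point, the learner therefore disagrees with $h_\sigma$ with probability at least $(1-\tau)/2$. Its average excess risk is at least

$$2D\cdot\frac{\lambda\zeta}2\cdot\frac{1-\tau}2=\frac{\beta^2}{24}\zeta(1-\tau),$$

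and some instance attains at least the average. $\square$

**The shift term.** Suppose that $V_r>0$. For $j\le\min\{r,K/2\}$, put

$$z_j=-z_{K+1-j}=\frac{\delta_j}{2\sqrt{rV_r}},$$

and set the other entries to zero. Let $z^\pm$ be the positive and negative parts of $z$. Then $\|z\|^2=1/(2r)$, and Cauchy–Schwarz gives $\|z^+\|_1=\|z^-\|_1\le1/2$.

Take $p^\pm=z^\pm+(1-\|z^+\|_1)\bar e$ and $M=w_1$. Then $\zeta=\frac12\sqrt{V_r/r}$. The vector $p^\pm-\bar e$ is the orthogonal projection of $z^\pm$ onto the zero-sum vectors, so $J\le\|z\|^2$. Since $\rho\le r$, we get $\tau\le\sqrt{e^{1/8}-1}<1/2$. Lemma 10 gives

$$\mathfrak M(\mathcal H)\ge c\sqrt{V_r/r}\tag{8}$$

for every $\mathcal H$ containing a $D$-cube with $D\ge d/3$, even when $Q$ and the priors are known.

**The logarithmic term.** We now work with $\mathcal H_d$, and first suppose that $K\ge32/\beta^2$. At most $2/\beta^2$ intervals of length $\beta/2$ cover $[\beta,1/\beta]$. So one of them contains the weights of a set $\mathcal I$ of at least $\beta^2K/2\ge16$ classes. Let $w^*$ be the largest of these weights.

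Let $p^0$ be the probability vector with $p_j^0\propto1/w_j$. Then $p^0\ge\beta^2\bar e$, and so $Wp^0\ge\beta^2\pi$.

For each hard point, independently draw $j$ uniformly from $\mathcal I$. Give the point training masses $\lambda((1-\epsilon)p^0+\epsilon\mathbf e_j)$ and augmented mass $\lambda\epsilon(w^*-w_j)$, where

$$\epsilon^2=\min\{1,\log|\mathcal I|/(8\rho)\}.$$

Then $Q$ is fixed, and label $j$ exceeds every other label in test mass by at least $\lambda\epsilon\beta/2$.

Condition on the choices at the other points, and compare with the training law that uses $p^0$ at this point. By Lemma 1(b) and (7), the Kullback–Leibler divergence between the sample laws is at most

$$n\lambda\beta^{-2}c_s\,\epsilon^2\|\mathbf e_j-p^0\|^2\le2\rho\epsilon^2\le\tfrac14\log|\mathcal I| .$$

By Fano's inequality, the learner misses $j$ with probability at least $1-\frac14-\frac{\log2}{\log16}=\frac12$. Summing over the hard points and using $\log|\mathcal I|\ge c\log K$, we obtain

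$$\mathfrak M(\mathcal H_d)\ge c\min\{1,\sqrt{\log K/\rho}\}.\tag{9}$$

**The unlabeled term and small $K$.** Put $\epsilon_1=\frac14\min\{1,\sqrt{d/n}\}$ and $\epsilon_2=\frac14\min\{1,\sqrt{d/m}\}$, and draw $\sigma$ uniformly. Give $x_{i,\pm\sigma_i}$ training mass $\lambda(1\pm\epsilon_1)$, all on label $1$, and augmented mass $w_1\lambda(1\mp(\epsilon_1+2\epsilon_2))$.

The $Q$-mass of this point is $2w_1\lambda(1\mp\epsilon_2)$. Its Bayes label is $1$ or $0$ according to the sign, with margin $2w_1\lambda(\epsilon_1+\epsilon_2)$.

Flipping $\sigma_i$ exchanges the two points. Since $2\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le6\epsilon^2$ for $0\le\epsilon\le1/4$, the divergence between the two data laws is at most

$$6n\lambda\epsilon_1^2+12mw_1\lambda\epsilon_2^2\le1/8 .$$

By Pinsker's inequality, their total variation is at most $1/4$. Summing testing errors as in Lemma 10 gives $\mathfrak M(\mathcal H_d)\ge c(\epsilon_1+\epsilon_2)$. This proves the unlabeled term. It also proves (9) for $K<32/\beta^2$, where $\log K/\rho\le Cd/n$.

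Finally, if $\rho\ge1$, then $r\le2\rho$ and (8) is at least $c\sqrt{V_r/\rho}$. If $\rho<1$, then (9) is already a positive constant. In both cases the largest of the three bounds is at least $c\min\{1,\varepsilon_r\}$. $\square$

## Appendix D. Proof of Theorem 4

**Part (a).** We may assume that $\rho\ge\log K$. With respect to a common dominating measure, let $p_j(x)$ be the density of $P(\cdot\times\{j\})$ and let $q(x)$ be that of $Q$. The loss densities of the possible predictions are

$$\ell_0=\sum_{y\in[K]}w_yp_y,\qquad\ell_j=q-w_jp_j\quad(j\in[K]).$$

We bracket the expensive quantity $\ell_0$ by cheaper ones. For $j\in[K]$, let $\underline\ell_j=\sum_yu_yp_y+v_jp_j$. Then $\ell_0-\underline\ell_j=\sum_{y\ne j}v_yp_y$. Since $\ell_j\ge\sum_{y\ne j}w_yp_y$, (4) gives

$$\underline\ell_j\le\ell_0\le\underline\ell_j+\gamma\ell_j .\tag{10}$$

For a probability vector $g=(g_0,\dots,g_K)$, put $t=1-\gamma g_0$ and define another probability vector by

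$$\Gamma(g)=\frac{(g_0,tg_1,\dots,tg_K)}{Z},\qquad Z=1-\gamma g_0(1-g_0)\ge1-\frac\gamma4=\frac1{\alpha_r}.$$

Define an antisymmetric matrix $\Theta$ by $\Theta_{00}=0$ and, for $j,k\in[K]$,

$$\Theta_{jk}=t(\ell_j-\ell_k),\qquad\Theta_{j0}=-\Theta_{0j}=t\ell_j-\underline\ell_j .$$

For every $k\in\{0,\dots,K\}$, we claim that

$$Z\langle\Gamma(g),\ell\rangle-\ell_k\le\sum_{j=0}^Kg_j\Theta_{jk}.\tag{11}$$

For $k=0$, the right side minus the left side is $\sum_{j\ge1}g_j(\ell_0-\underline\ell_j)$. For $k\ge1$, it is $g_0(\underline\ell_k+\gamma\ell_k-\ell_0)$. Both are nonnegative by (10).

To integrate (11), define

$$\begin{aligned}\Phi(h,h',h'')={}&Q(N_h^c)-G_w(h,\mathcal X)+U(N_h)-G_v(h,N_{h'})\\&-\gamma\big[Q(N_h^c\cap N_{h''})-G_w(h,N_{h''})\big].\end{aligned}$$

Let $\nu$ be a finitely supported distribution on $\mathcal H$, and let $g^\nu(x)$ be the law of $h(x)$ for $h\sim\nu$. With $h$ and $h''$ drawn independently from $\nu$, set

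$$\Psi(\nu,h')=\mathbb E_{h,h''}\big[\Phi(h,h',h'')-\Phi(h',h,h'')\big].$$

After averaging over $h''$, the density of the bracket at $x$ is $\Theta_{h(x),h'(x)}$, with $t=1-\gamma g_0^\nu(x)$. Hence (11) gives

$$R(\Gamma\circ g^\nu)/\alpha_r\le R(h')+\Psi(\nu,h')\qquad(h'\in\mathcal H).\tag{12}$$

Let $\widehat\Psi$ be the empirical version. Since $\Phi$ has six terms, $|\widehat\Psi-\Psi|\le12\Delta$ for all $\nu$ and $h'$. By antisymmetry, $\mathbb E_{h'\sim\nu}\widehat\Psi(\nu,h')=0$.

Choose a finite $\mathcal H'\subseteq\mathcal H$ that realizes every labeling of the two samples produced by $\mathcal H$. Run the Hedge algorithm [17] on $\mathcal H'$. When it plays $\nu_i$, give it the gain vector $\widehat\Psi(\nu_i,\cdot)$. For arbitrary gains in $[-B,B]$, its average regret over $I$ rounds can be made at most $B\sqrt{2\log|\mathcal H'|/I}$ [18, Theorem 2.2].

Our gains are bounded, and Hedge's own gain is zero in every round. For large enough $I$, therefore,

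$$\frac1I\sum_{i\le I}\widehat\Psi(\nu_i,h')\le\varepsilon_r\qquad(h'\in\mathcal H').$$

The left side depends on $h'$ only through its labels on the samples, so the inequality holds for all $h'\in\mathcal H$.

Output the average of the randomized classifiers $\Gamma\circ g^{\nu_i}$. By (12), its risk is at most $\alpha_r(R^*+\varepsilon_r+12\Delta)$. Lemma 2 and $\alpha_r\le4/3$ prove (a).

**Part (b).** In Lemma 10, take $p^+$ uniform on the first $r$ classes, $p^-$ uniform on the last $r$ classes, and $M=w_1/r$. Then $\mu^+/\mu^-\ge\kappa_r$ and $J\le2/r$.

If $\rho>r$, the claimed factor is negative once $C\ge4/3$, and there is nothing more to prove. Otherwise $\tau\le\sqrt{\rho/r}\le1$, and Lemma 10 gives

$$\frac{\mathbb ER(\hat h)}{R^*}\ge1+\frac{\zeta(1-\tau)}{3\mu^++\mu^-+4M}\ge\frac{4\mu^+}{3\mu^++\mu^-}-\tau-\frac1{\beta^2r}.$$

The last step uses $3\mu^++\mu^-\ge\max\{4\beta,\zeta\}$. The first term on the right is at least $\alpha_r$, which proves (b). $\square$

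## Appendix E. Proof of Theorem 5

**Part (a).** We may assume that $\rho\ge L^2\log K$. Let $\Delta_L$ be the larger of the suprema in (6) for $\omega=\mathbf 1$ and $\omega=w$.

Choose $\hat{\mathbf h}\in\mathcal H^L$ to maximize $\widehat G_{\mathbf 1}(\mathbf h,\mathcal X)$. Some list has $G_{\mathbf 1}(\mathbf h,\mathcal X)=1$, so $P(Y\notin S_{\hat{\mathbf h}}(X))\le2\Delta_L$. Now minimize

$$\widehat Q(N_h^c)-\widehat G_w(h,\mathcal X)+\widehat G_w(\hat{\mathbf h},N_h)$$

over $h\in\mathcal H$. By (3), this objective differs from $R(h)$ by at most

$$\sup_{h}|\widehat Q(N_h^c)-Q(N_h^c)|+(2+2/\beta)\Delta_L .$$

The bounds of Appendix B prove (a).

**Part (b).** Put $l=L-1\ge L/2$. Let $S^+$ and $S^-$ be independent uniform $l$-element subsets of the first and second halves of $[K]$. Apply Lemma 10 to $\mathcal H_d$, with $p^\pm$ uniform on $S^\pm$ and $M=w_1$. Then $\zeta=b-a$. Each hard point carries at most $l+1=L$ training labels, so the ambiguity is at most $L$.

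We have $J\le(|S^+\cap\tilde S^+|+|S^-\cap\tilde S^-|)/l^2$. The two intersection sizes are independent and hypergeometric. By Hoeffding [19, Theorem 4], the moment generating function of each is at most that of a binomial variable with parameters $l$ and $2l/K$. Therefore

$$\mathbb Ee^{\rho J/4}\le\exp\Big(\frac{4l^2}K\big(e^{\rho/(4l^2)}-1\big)\Big)\le\exp\Big(\frac{4L^2}K\big(e^{\rho/L^2}-1\big)\Big)\le e^{1/5}.$$

Thus $\tau<1/2$, and Lemma 10 proves (b). $\square$

## Appendix F. Proofs of Corollary 6 and Proposition 7

*Proof of Corollary 6.* Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d_0-2}$, and take distinct unit vectors $y_1,\dots,y_K\in\mathbb R^2$. Put $x_0=0$ and $x_k=(y_k,0)$. For $k\le K/2$ and $l\le d_0-2$, put $x_{(k,l),\pm}=(y_k,\pm\mathbf e_l)$. Use the scores $f_0=0$ and

$$f_k(x)=\Lambda(\langle y_k,x'\rangle-1)+1+2\sum_l\sigma_{k,l}\,x''_l ,$$

omitting the sum for $k>K/2$.

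For large $\Lambda$, the score $f_k$ is negative at every listed point with $x'\ne y_k$. It equals $1$ at $x_k$, and it equals $1\pm2\sigma_{k,l}$ at $x_{(k,l),\pm}$. So $\mathcal H$ contains a cube with $D=K(d_0-2)/2$. Applying (8) with $d=D$ proves the lower bound.

The labels of $N$ points are determined by the signs of at most $NK^2$ linear forms in $N_0=(K+1)(d_0+1)$ parameters. For $N\ge N_0$, the standard count of faces in a hyperplane arrangement gives at most $(CNK^2/N_0)^{N_0}$ sign patterns. Shattering needs $2^N$ patterns, so the graph dimension is $O(Kd_0\log K)$. Theorem 3 gives both upper bounds. $\square$

*Proof of Proposition 7.* Case (a) is Theorem 3 with $V_r=0$. In case (b), $R(h)=1-G_w(h,\mathcal X)$. In case (c),

$$R(h)=1-G_w(h,\mathcal X)-\frac{\theta_0}{1-\theta}\big[Q^0(N_h)-\theta P_X(N_h)\big].$$

In both cases we may assume $\rho\ge\log K$, and we minimize the empirical version. The $G_w$ term is controlled by (6), and the probabilities of $N_h$ by Theorems 8 and 9(i).

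With ordinary labels, each integrand in (3) is a fixed function bounded by $1/\beta$, times the indicator of a set from a family of VC dimension at most $d$. The same two theorems give the stated rate. $\square$
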